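\documentclass[conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qb}{\bar q}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\cb}{\mathsf{b}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\ce}{\mathsf{e}}
\newcommand{\cx}{\mathsf{x}}
\newcommand{\cy}{\mathsf{y}}
\newcommand{\cz}{\mathsf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Component Length and Gap to Capacity for Unpunctured
Generalized and Doubly-Generalized LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the smallest gap to capacity that iterative decoding
can attain with component codes of length at most $n$ is studied for
generalized and doubly-generalized low-density parity-check (GLDPC and
D-GLDPC) codes. The ensembles are binary and unpunctured, have one
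edge type and no component codeword of weight one, and are analyzed by
density evolution with optimal decoding at the nodes. On a fixed
binary erasure channel, the optimum gap of LDPC codes is known to be
of order $1/n$. It is proved to be $n^{-2}$, up to logarithmic
factors, for GLDPC codes, and $e^{-\Theta(n)}$ for D-GLDPC codes. The
exponential law is attained with single parity-check nodes and a
bounded number of edges per bit. It requires non-systematic variable
nodes, generalized variable nodes of minimum distance 2, and
derivative matching with exponential accuracy. Furthermore, it is
peculiar to erasures: on every other binary-input memoryless symmetric
channel, the gap is at least $n^{-20}$ for all large $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}
The graph of a low-density parity-check (LDPC) code \cite{gallager}
connects repetition codes, placed at the variable nodes, to single
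parity-check (SPC) codes, placed at the check nodes. Allowing any
linear block code at the check nodes gives the generalized LDPC
(GLDPC) codes \cite{tanner}. Allowing it on both sides gives the
doubly-generalized LDPC (D-GLDPC) codes \cite{wang}. In the latter, a
variable node encodes a group of transmitted bits into the bits
carried by its edges, so that its generator matrix is part of the
design.

Paolini, Fossorier and Chiani \cite{pfc07,pfc09} obtained the
stability condition of these ensembles on the binary erasure channel
(BEC). Decoding at erasure probability $q$ can succeed only if
\begin{equation}\label{eq:stab}
C\,P(q)\le 1,
\end{equation}
where the constant $C$ and the polynomial $P$ count the weight-2
codewords of the check and variable nodes. Equality means that the two
extrinsic information transfer (EXIT) curves are tangent at the point
of complete decoding. This is called \emph{derivative matching} in
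\cite{pfc07}.

Condition \eqref{eq:stab} concerns one point of the EXIT chart, and
does not tell how much can be gained by generalizing the nodes. Since
a sufficiently long component code can approach capacity by itself, a
meaningful comparison must fix the largest component length $n$. Let
$\Delta_n^{\rm L}$, $\Delta_n^{\rm G}$ and $\Delta_n^{\rm D}$ be the
smallest gaps to capacity attainable under this constraint by LDPC,
GLDPC and D-GLDPC ensembles. As in \cite{pfc07}, the ensembles are
unpunctured, have a single edge type and no component codeword of
weight one, and are considered in the limit of infinite block length.

For LDPC codes on the BEC it is known that
$\Delta_n^{\rm L}=\Theta(1/n)$ \cite{luby,ku}. Kudekar and Urbanke
\cite{ku}, following a capacity theorem that they credit to Mergen,
have also shown that $\Delta_n^{\rm L}$ lies between two negative
powers of $n$ on every nontrivial binary-input memoryless symmetric
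(BMS) channel. Tanner codes approach capacity when their components
are long \cite{barg}. Bounded complexity per bit on the BEC
\cite{psu,ara}, and fixed degrees on BMS channels \cite{kasai}, have
been obtained with punctured bits combined with long accumulators or
spatial coupling. Those constructions lie outside the class considered
here.

Three main results are proved in this paper. The first two state that,
on a BEC with fixed $0<q<1$,
\begin{equation}\label{eq:main}
\Delta_n^{\rm G}=n^{-2+o(1)},\qquad \Delta_n^{\rm D}=e^{-\Theta(n)}.
\end{equation}
Thus the length needed for a gap $\Delta$ falls from $1/\Delta$ to
about $1/\sqrt\Delta$ when the check nodes are generalized, and to
$\ln(1/\Delta)$ when the variable nodes are. The exponential gain
needs generalized variable nodes of minimum distance 2, which is the
case left without a closed-form bound in \cite{pfc07}. The third
result is that, on every BMS channel other than a BEC,
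$\Delta_n^{\rm D}\ge n^{-20}$ for large $n$. Components of logarithmic
length are therefore sufficient only on erasure channels.

Two earlier works supply important ideas. The D-GLDPC construction
uses the accumulate-repeat structure and the self-matched degree
distributions of Pfister and Sason \cite{ara}. Cutting their
accumulator into blocks in the usual way leaves a polynomial gap. The
new step is a way of closing each block with exponentially small loss.
The third result extends to arbitrary component codes the observation,
made for LDPC codes in \cite{ku}, that Fourier analysis exposes a
mismatch near complete decoding on non-erasure channels.

\section{Definitions and Basic Notation}\label{sec:def}
An ensemble consists of finitely many variable and check node types,
with edge fractions $\lambda_i$ and $\rho_j$, connected at random. A
variable node type is a binary $k_i\times n_i$ generator matrix of
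rank $k_i\ge1$ without zero columns. All its $k_i$ information bits
are transmitted. A check node type is a binary $(n_j,k_j)$ linear
code. No component code has a word of weight one. The ensemble has
\emph{order} $n$ if all its component lengths are at most $n$. Its
design rate is
\[
R=1-\frac{1}{r_V}\sum_j\rho_j\Big(1-\frac{k_j}{n_j}\Big),\qquad
r_V=\sum_i\lambda_i\frac{k_i}{n_i}.
\]
Here $1/n\le r_V\le1$, and $1/r_V$ is the number of edges per
transmitted bit.

Each node computes exact extrinsic a posteriori probabilities. The
ensemble is \emph{successful} on a channel if density evolution drives
the message error probability to zero. Its gap $\Delta$ is the
capacity minus $R$. The quantities $\Delta_n^{\rm L}$,
$\Delta_n^{\rm G}$, $\Delta_n^{\rm D}$ are the infima of $\Delta$ over
the successful ensembles of order $n$ in each class. The channel is
fixed, and implied constants may depend on it.

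Let $A_2^{(j)}$ be the number of weight-2 codewords of check type $j$.
Let $A_{2,u}^{(i)}$ be the number of weight-2 codewords of variable
type $i$ with information weight $u$. Then \cite{pfc09}
\[
C=\sum_j\rho_j\frac{2A_2^{(j)}}{n_j},\qquad
P(z)=\sum_i\lambda_i\sum_{u\ge1}\frac{2A^{(i)}_{2,u}}{n_i}z^u .
\]
In particular $C\le n$, $P(1)\le n$ and $P(0)=0$.

Until Section~\ref{sec:bms} the channel is a BEC with $0<q<1$, and
$\qb=1-q$. Let $f(p)$ and $g(x)$ be the erasure probabilities of the
messages leaving the variable and check nodes, when the incoming
messages are erased with probabilities $p$ and $x$. The EXIT functions
are $1-f$ and $1-g$. Success is equivalent to
\begin{equation}\label{eq:success}
f(g(x))<x,\qquad 0<x\le1 .
\end{equation}
Both $f$ and $g$ are averages of probabilities of increasing events on
at most $n-1$ edges. Hence each has the form
\begin{equation}\label{eq:bern}
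\sum_{t=0}^{n-1}a_t\binom{n-1}{t}x^t(1-x)^{n-1-t}
\end{equation}
with $0=a_0\le a_1\le\dots\le a_{n-1}\le1$, and has derivative in
$[0,n]$. Moreover $f'(0)=P(q)$ and $g'(0)=C$ \cite{pfc07,pfc09}.

The derivative of the conditional entropy of a node's codeword, with
respect to the erasure probability on its edges, is the sum of its
outgoing erasure probabilities \cite{akt}. Integration gives
$\int_0^1f=q\,r_V$ and $\int_0^1g=\sum_j\rho_jk_j/n_j$, that is,
\begin{equation}\label{eq:area}
r_V\Delta=1-\int_0^1f-\int_0^1g .
\end{equation}

\section{The Two Ends of the EXIT Chart}\label{sec:ends}
In this section the gap is bounded from below by examining the start
and the end of decoding. The ensemble is successful and has order $n$.

\begin{definition}[tunnel]
The \emph{tunnel} $\mathcal T$ is the set of points $(x,p)\in[0,1]^2$
with $f(p)\le x$ and $g(x)\le p$.
\end{definition}

By \eqref{eq:success}, the tunnel contains both curves $p=g(x)$ and
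$x=f(p)$, and the regions $x<f(p)$ and $p<g(x)$ are disjoint. By
\eqref{eq:area}, its area is $r_V\Delta\le\Delta$.

\begin{lemma}\label{lem:start}
If $\eta=1-f(1)$, then $r_V\Delta\ge\eta^2/(e\,n^3)$.
\end{lemma}
\begin{proof}
Put $u(t)=1-g(1-t)$. From $f(p)\ge1-\eta-n(1-p)$ and
\eqref{eq:success} it follows that $u(t)\ge(t-\eta)/n$. Also $u(1)=1$.
Hence $u(t_0)\ge\eta/n^2$ at $t_0=\min\{1,\eta(1+1/n)\}$. By
\eqref{eq:bern}, $u$ is a nonnegative combination of the polynomials
$t^j(1-t)^{n-1-j}$, so $u(t)\ge(t/t_0)^{n-1}u(t_0)$ for $t\le t_0$.
The part of $\mathcal T$ with $x\ge1-\eta$ therefore has area
\[
\int_0^\eta u\ \ge\ \frac{\eta}{n}\Big(\frac{\eta}{t_0}\Big)^{n-1}
u(t_0)\ \ge\ \frac{\eta^2}{e\,n^3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:end}
If $\sigma=1-CP(q)$, then $0\le\sigma\le20\,n\,\Delta^{1/3}$.
\end{lemma}
\begin{proof}
The first inequality is \eqref{eq:stab}. Suppose $\sigma>0$ and let
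$t=\sigma/(24n)$. There is a point $(x_0,p_0)\in\mathcal T$ with
$x_0,p_0\le t$ and $x_0p_0\ge t^2/n$. Indeed, if $g(t)>t$, take
$p_0=t=g(x_0)$. If $f(t)>t$, take $x_0=t=f(p_0)$. Otherwise take
$(t,t)$.

Let $\Lambda=e^{\sigma/12}\ge(1-t)^{-n}$. By \eqref{eq:bern}, the
function $g(x)/(x(1-x)^n)$ has nonnegative Taylor coefficients, so it
is convex and nondecreasing. It equals $C$ at $0$ and is at most
$\Lambda p_0/x_0$ at $x_0$. Thus $a=Cx_0/(\Lambda p_0)\le1$, and
\[
g(\theta x_0)\le\Lambda p_0\,\theta\,[(1-\theta)a+\theta],
\qquad 0\le\theta\le1 .
\]
This gives $\int_0^{x_0}g\le\Lambda x_0p_0(a+2)/6$. The same bound
holds for $\int_0^{p_0}f$, with $a'=P(q)p_0/(\Lambda x_0)\le1$ in
place of $a$. Now $a+a'\le1+aa'\le2-\sigma$. Hence the part of
$\mathcal T$ in $[0,x_0]\times[0,p_0]$ has area at least
\[
x_0p_0\big[1-\Lambda(1-\sigma/6)\big]\ge\frac{x_0p_0\,\sigma}{13}
\ge\Big(\frac{\sigma}{20n}\Big)^3.\qedhere
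\]
\end{proof}

By Lemma~\ref{lem:end}, an exponentially small gap forces derivative
matching with exponential accuracy. A related estimate for LDPC codes
is in \cite[Theorem~1]{ku}.

\begin{theorem}\label{th:lower}
Every successful D-GLDPC ensemble of order $n$ on the BEC satisfies
\begin{equation}\label{eq:explower}
\Delta\ge\frac{(1-q)^{2n}}{e\,n^3}.
\end{equation}
Moreover,
\begin{itemize}
\item[a)] $\Delta=\Omega(n^{-4})$ if all the variable nodes have
systematic generator matrices;
\item[b)] $\Delta=\Omega(n^{-5})$ if all the variable nodes other than
repetition codes have minimum distance at least 3;
\item[c)] $\Delta=\Omega(n^{-3})$ if $CP(1)\le1$.
\end{itemize}
\end{theorem}
\begin{proof}
A variable node that receives all its information bits knows all its
edges. So $\eta\ge\qb^{\,n}$, and Lemma~\ref{lem:start} gives
\eqref{eq:explower}. In case a), $\eta\ge\qb\,r_V$ with $r_V\ge1/n$,
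and the same lemma applies. In case b), let $\lambda_2$ be the edge
fraction of the length-2 repetition codes. Then $P(q)=q\lambda_2$ and
$\eta\ge\qb\lambda_2$. If $\lambda_2\ge1/(2n)$, use
Lemma~\ref{lem:start}. Otherwise $\sigma\ge1/2$, and
Lemma~\ref{lem:end} applies. In case c), $P(q)\le qP(1)$ gives
$\sigma\ge\qb$, and Lemma~\ref{lem:end} applies again.
\end{proof}

The inequality $CP(1)<1$ is the criterion of \cite{flanagan} for the
growth rate of the weight distribution to be negative at small
weights. Part c) shows that ensembles meeting this criterion cannot
have an exponentially small gap.

\section{Gap to Capacity for GLDPC Codes}\label{sec:gldpc}
For a GLDPC ensemble $f(p)=q\lambda(p)$, where $\lambda$ is the usual
edge degree polynomial. The variable node curve then ends at $x=q$,
and the optimum gap is governed by how closely the check nodes can
follow it at that point.

\begin{theorem}\label{th:gldpc}
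On the BEC,
\[
\Delta_n^{\rm G}=\Omega\Big(\frac1{n^2\ln n}\Big)\quad\text{and}\quad
\Delta_n^{\rm G}=O\Big(\frac{\ln^6n}{n^2}\Big).
\]
\end{theorem}
\begin{proof}
Put $\nu=n-1$, and let $T$ be binomial with parameters $\nu$ and $x$.

[\emph{Lower bound}] Let $u=1-g$, $r=\ln n$, $\tau=(nr)^{-1/2}$ and
$x_0=q-\tau$. Since $f(p)\ge q-n(1-p)$, success gives
$u(x_0)\ge\tau/n$. Fix $x\in[q,q+\tau]$, and let $\Lambda(T)$ be the
likelihood ratio of the parameter $x_0$ to the parameter $x$. Then
\[
\E\Lambda^r=(1+O(r^2\tau^2))^{\nu}=e^{O(r)}.
\]
By \eqref{eq:bern} and H\"older's inequality,
\[
u(x_0)=\E[(1-a_T)\Lambda]\le u(x)^{1-1/r}(\E\Lambda^r)^{1/r}.
\]
As $(\tau/n)^{1/(r-1)}$ is bounded away from zero,
$u(x)=\Omega(\tau/n)$. The area of the tunnel is at least
$\int_q^{q+\tau}u=\Omega(\tau^2/n)$.

[\emph{Upper bound: variable nodes}] Take the heavy-tail distribution
of \cite{luby}:
\[
f(p)=\frac1\alpha\sum_{i=1}^{\nu}\frac{p^i}{i},\qquad
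\alpha=\frac1q\sum_{i=1}^{\nu}\frac1i=\Theta(\ln n).
\]
Here $r_V=\Theta(1/\alpha)$. Let $h$ be the inverse of $f$ on
$[0,\infty)$. It is concave, $h(q)=1$, $h'(q)=\alpha/\nu$, and
$h'=\alpha/Q(h)$ with $Q(p)=\sum_{i=0}^{\nu-1}p^i$. Comparing
coefficients gives $0\le Q^{(j)}\le j!\,Q^{j+1}$. By induction,
$h^{(j)}$ is $\alpha^{j-1}h'$ times a fixed polynomial in the ratios
$Q^{(i)}(h)/Q(h)^{i+1}$. Therefore
\begin{equation}\label{eq:hder}
0<h'\le\alpha,\qquad |h^{(j)}|=O(\alpha^{j-1}h'),\quad 2\le j\le6 .
\end{equation}

[\emph{Random parity-check matrices}] Let $\pi(m,t)$ be the
probability that a uniform vector of $\mathbb F_2^m$ lies in the span
of $t$ further independent uniform vectors. Taking the quotient by the
first spanning vector, when it is nonzero, shows that
$|\pi(m+1,t+1)-\pi(m,t)|\le2^{-m-1}$. Also, $\pi$ is nondecreasing in
$t$, and $1-2^{m-t}\le\pi(m,t)\le2^{t-m}$. Letting $m\to\infty$ with
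$t-m$ fixed therefore defines an integer random variable $J$, with
exponential tails, such that
\begin{equation}\label{eq:kernel}
|\pi(m,t)-\Pr\{m\le t+J\}|\le2^{-m}.
\end{equation}
Since $1-\pi(m,t)$ is an expected increment of rank,
$\sum_{t\ge0}(1-\pi(m,t))=m$. By \eqref{eq:kernel} and the tail
bounds, this sum is $\E\max\{m-J,0\}+o(1)$ as $m\to\infty$. Hence
$\E J=0$.

Let $Z=(T+J)/\nu$, with $T$ and $J$ independent. Then $Z$ has mean $x$
and variance $x(1-x)/\nu+O(n^{-2})$, and its third and fourth central
moments are $O(n^{-2})$. To cancel the effect of the variance, define
on $[0,1]$
\[
\psi(z)=h(z)-\frac{z(1-z)}{2\nu}h''(z)-\delta,\qquad
\delta=\frac{\kappa\,\alpha^4}{n^2},
\]
where $\kappa$ is a large constant. Extend $\psi+\delta$ to
$\mathbb R$ so that it and its first four derivatives are
$O(\alpha^4)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E\psi(Z)=h(x)-\delta+O(\alpha^4/n^2),
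\end{equation}
with an implied constant independent of $\kappa$. By \eqref{eq:hder},
$\psi'=(1+o(1))h'>0$ on $[0,1]$, and $h'=\Theta(\alpha/n)$ within
distance $1/\alpha$ of $q$. Since $\psi(q)=1+O(\alpha^4/n^2)$, the
function $\psi$ crosses the level $1$ at a point $q+O(\alpha^3/n)$.

[\emph{Check nodes}] Put $x_1=(\ln n)^2/n$ and
$m_0=\lceil3\ln^2n\rceil$. On $[x_1/2,1]$ one has
$\psi(z)\ge z-\delta\ge0$. Choose an integer $m\in[m_0,\nu]$ with
\[
\Pr\{m\le i\}=\min\{1,\psi(i/\nu)\},\qquad m_0\le i\le\nu .
\]
Given $m$, choose an $m\times n$ parity-check matrix with independent
uniform nonzero columns. Its law defines the fractions $\rho_j$.

An outgoing message is erased exactly when its column is in the span
of the other erased columns. For $0<x\le x_1$ and large $n$,
\[
g(x)\le\frac{(1+x)^\nu-1}{2^{m_0}-1}\le x<h(x).
\]
For $x_1\le x\le q$, the probability that $Z\notin[x_1/2,1]$ is
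$e^{-\Omega(\ln^2n)}$. Excluding zero columns changes probabilities by
at most $n2^{-m_0}$. So \eqref{eq:kernel} and \eqref{eq:taylor} give
\[
g(x)\le\E\psi(Z)+O(n^{-3})<h(x)
\]
when $\kappa$ is large. For $x>q$, \eqref{eq:success} holds because
$f\le q$ on $[0,1]$. The ensemble is therefore successful.

[\emph{Rate}] Let $I=\int_0^1f=q\,r_V$. Then
$\int_0^q(1-h)=\int_0^qzh'=I$, and integration by parts gives
\[
\int_0^qz(1-z)h''=2I-1+O(\alpha/n).
\]
Apply the trapezoidal rule to $\E m=\sum_{i\ge0}\Pr\{m>i\}$. The terms
with $i<m_0$ cause an error $O(\alpha m_0^2/n)$, and the derivative of
$\max\{1-\psi,0\}$ has total variation $O(\alpha^2)$. Thus
\begin{align*}
\E m&=\nu\int_0^q(1-\psi)+\tfrac12+O(\alpha^5/n)\\
&=nI+O(\alpha^5/n).
\end{align*}
Finally, $1-R\le\E m/(n\,r_V)=q+O(\alpha^6/n^2)$.
\end{proof}

\section{Gap to Capacity for D-GLDPC Codes}\label{sec:dgldpc}
For $0<b<1$, the functions
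\[
\varphi(p)=\frac{(1-b)p}{1-bp},\qquad g_b(x)=\frac{x}{1-b+bx}
\]
are inverse to each other on $[0,1]$ \cite{ara}. The second is the
function $g$ of SPC nodes with edge fraction $(1-b)b^{j-2}$ at length
$j\ge2$. The aim is to realize the first, with exponential accuracy,
by unpunctured variable nodes of length at most $n$.

Let $\ell(z)=-\ln(1-z)-z$. For an integer $m\ge1$, define
\begin{gather}
K(p)=\frac{\ell(bp)}{\ell(b)},\qquad L=\frac{K}{q+\qb K},\notag\\
M=L+\frac{\qb}{m}\,L\,(1-K)^2. \label{eq:M}
\end{gather}
Then $K'(p)/K'(1)=\varphi(p)$ and $M'(1)=L'(1)=qK'(1)$. The next lemma
is due to \cite{ara} as far as $L$ is concerned. A short proof
covering both functions is given.

\begin{lemma}\label{lem:pos}
There are $b$ and $m$, depending only on $q$, for which $L$ and $M$
are generating functions of probability distributions on
$\{2,3,\dots\}$ with exponential tails.
\end{lemma}
\begin{proof}
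Consider $\chi=\ell/(1+c\,\ell)=\sum_{j\ge2}\chi_jz^j$ for
$0<c\le1/8$. On the disc $|z|\le2$ slit along $[1,2]$ one has
$\operatorname{Re}\ell>-4$. So $\chi$ is analytic there, and
$|\chi|\le2|\ell|$. On the upper side of the slit
$\operatorname{Im}\ell=\pi$, and Cauchy's formula gives
\[
\chi_j=\int_1^2\frac{t^{-j-1}\,{\rm d}t}{|1+c\,\ell(t+{\rm i}0)|^2}
+O(2^{-j}).
\]
The integral is $\Omega((3/2)^{-j})$, and both estimates are uniform
in $c$. Hence $\chi_j>0$ for all $j$ beyond a fixed $j_0$. For
$2\le j\le j_0$, $\chi_j\to1/j$ as $c\to0$. All the $\chi_j$ are
therefore positive when $c$ is small.

Put $r=1-q/2$ and $W=K/(q/2+rK)$. This is a positive multiple of
$\chi(bp)$ with $c=2r/(q\,\ell(b))$. For $b$ close to $1$, $W$ thus
has nonnegative coefficients, is analytic for $|p|<1/b$, and satisfies
$W(1)=1$. Direct substitution gives
\[
L=\frac{W}{2-W},\qquad L(1-K)^2=\frac{W(1-W)^2}{(2-W)(1-rW)^2}.
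\]
As a series in $W$, the first function has a positive coefficient at
every positive power. The dominant singularity of the second is a
double pole at $1/r\in(1,2)$ with positive leading coefficient. So
only finitely many of its coefficients are negative, and $M$ has
nonnegative coefficients when $m$ is large. Both series converge for
$|W|<1/r$, which gives the exponential tails. Finally, $L(1)=M(1)=1$.
\end{proof}

\begin{definition}[three-tap node]\label{def:node}
Let $s\ge2$ and $k=3s(m+2)$. The information bits $u_1,\dots,u_k$
determine bits $v_1,\dots,v_k$ through
\[
u_i=v_i+v_{i+1}\ \ (i<k),\qquad u_k=v_1+v_{3s}+v_k .
\]
The codeword is obtained by repeating each $v_i$ exactly $d_i\ge2$
times. The positions $1$, $3s$ and $k$ are the \emph{taps}. The $m$
positions $6s,9s,\dots,k-3s$ are called \emph{special}.
\end{definition}

If all the $u_i$ vanish, then the $v_i$ are equal, and the last
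equation makes them zero. So the definition gives a generator matrix
of rank $k$, without zero columns and with minimum distance at least
2. Two taps would give a singular map. One tap would put a transmitted
bit directly on an edge, and Lemma~\ref{lem:start} would then force a
polynomial gap.

The $d_i$ are drawn independently, with generating function $M$ at the
special positions and $L$ elsewhere. The mean length is $kqK'(1)$. Let
$s$ be the largest integer for which this mean is at most $n/2$, so
that $s=\Theta(n)$. The proportions of the variable node types are
given by the law of $(d_1,\dots,d_k)$ conditioned on $\sum_id_i\le n$.

\begin{lemma}\label{lem:exit}
For these variable nodes, $|f'-\varphi'|\le\varepsilon$ on $[0,1]$,
where $\varepsilon=e^{-\Omega(n)}$.
\end{lemma}
\begin{proof}
Join the positions $i$ and $i+1$ whenever $u_i$ is received, $i<k$,
and call the resulting intervals \emph{runs}. Joining also $k$ and $1$
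when $u_k$ is received gives intervals of a cycle, called \emph{arcs}.
A run or an arc is \emph{blank} if all the incoming messages on its
edges are erased.

Without $u_k$, the entropy of the node is the number of blank runs. A
received $u_k$ lowers it by one exactly when some blank run contains
an odd number of taps. If the three taps are in distinct runs, the
entropy is therefore
\begin{equation}\label{eq:entropy}
\#\{\text{blank arcs}\}-\mathbf 1_{\mathcal E}.
\end{equation}
Here $\mathcal E$ is the event that $u_k$ is received, the run of $3s$
is blank, and the runs of $1$ and $k$ are not blank.

Write $\approx$ for equality of power series in $p$ up to
$e^{-\Omega(n)}$ in the norm $\|\sum a_jp^j\|=\sum(1+j)^2|a_j|$. Given
the degrees and the channel erasures, the mean entropy and the means
of both terms in \eqref{eq:entropy} are signed sums of $O(k)$
monomials of degree at most $\sum_id_i$. By the Cauchy--Schwarz
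inequality, an event of probability $e^{-\Omega(n)}$ concerning the
degrees and the channel erasures can thus be ignored. One such event
is $\sum_id_i>n$, by Lemma~\ref{lem:pos} and the Chernoff bound.
Another is the reception of $s$ cyclically consecutive bits, which has
probability at most $k\qb^{\,s}$. Outside the latter event
\eqref{eq:entropy} holds, and all arcs have at most $s$ positions.

A given cyclic interval of $j\le s$ positions is an arc with
probability $q^2\qb^{\,j-1}$. Of the $k$ such intervals, $mj$ contain
one special position and the others contain none. A product of $j$
factors $L$ or $M$ has norm $O(j^2)$, so the sum over $j$ may be
extended to infinity. With $S=q/(1-\qb L)$, which satisfies $LS=K$,
\begin{align*}
&\E\,\#\{\text{blank arcs}\}\\
&\quad\approx\sum_{j\ge1}q^2\qb^{\,j-1}
 \big[kL^j+mj(M-L)L^{j-1}\big]\\
&\quad=kqK+m(M-L)S^2 .
\end{align*}

The runs of $1$ and $k$ extend in one direction, and the run of $3s$
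in two. Up to length $s$, these four extensions involve disjoint bits
and no special position. They can be replaced by independent geometric
extensions, each of which is blank with probability
$\sum_{j\ge0}q\qb^{\,j}L^j=S$. Hence
\[
\Pr(\mathcal E)\approx\qb\,(1-K)^2\,LS^2 .
\]
By \eqref{eq:M}, this equals $m(M-L)S^2$. The special positions thus
cancel the effect of the third tap, and the mean entropy is
$\approx kqK(p)$.

The function $f$ is the derivative of the mean entropy divided by the
mean length, which is $kqK'(1)$ up to $e^{-\Omega(n)}$. The norm
controls two derivatives on $[0,1]$, so the lemma follows from
$K'/K'(1)=\varphi$.
\end{proof}

\begin{theorem}\label{th:dgldpc}
On the BEC, $\Delta_n^{\rm D}=e^{-\Theta(n)}$. An exponentially small
gap is attained by ensembles with SPC check nodes, three-tap variable
nodes, and a number of edges per transmitted bit that is bounded
independently of $n$.
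\end{theorem}
\begin{proof}
The lower bound is \eqref{eq:explower}. For the upper bound, take the
variable nodes of Lemma~\ref{lem:exit}. Since $f(0)=\varphi(0)$ and
$f(1)<1=\varphi(1)$, integrating from the nearer endpoint gives
\[
f(p)\le\varphi(p)+2\varepsilon\,p(1-p).
\]
Let $\zeta=5\varepsilon/(1-b)$ and $b'=b-\zeta(1-b)$. For large $n$,
$\zeta\le1$ and $b'>0$. At $p=g_{b'}(x)$,
\[
\varphi(p)=\frac{x}{1+\zeta(1-x)},\qquad
p(1-p)\le\frac{x(1-x)}{1-b}.
\]
Consequently, for $0<x<1$,
\[
f(g_{b'}(x))\le x-\Big(\frac\zeta2-\frac{2\varepsilon}{1-b}\Big)
x(1-x)<x .
\]
The strict inequality also holds at $x=1$, because $f(1)<1$.

Take the SPC nodes of $g_{b'}$ and move to length $n$ the edge
fractions of all larger lengths. This lowers the check function, by at
most $b^{n-1}$, so the resulting ensemble of order $n$ is successful.
Since $\int_0^1\varphi+\int_0^1g_b=1$, \eqref{eq:area} gives
$r_V\Delta=O(\varepsilon+b^n)$. Finally, $r_V\ge k/n=\Omega(1)$.
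\end{proof}

Each variable component code in this construction is a direct sum of
repetition codes. If the $v_i$ were transmitted instead of the $u_i$,
the ensemble would be an ordinary LDPC ensemble. The improvement from
$1/n$ to $e^{-\Theta(n)}$ is thus made possible by the freedom in the
generator matrix, whose influence was pointed out in \cite{pfc07}.

\section{Gap to Capacity on Other Symmetric Channels}\label{sec:bms}
A BMS channel $\ca$ is identified with the law of its log-likelihood
ratio $l$ under the input $0$, restricted to $\mathbb R$. The missing
mass is at $+\infty$. Thus $0$ is the perfect channel, and
$\theta\ca$ is a mixture of $\ca$ with it. The useless channel is
denoted by $\ce$ and the transmission channel by $\cc$. The latter is
a \emph{non-erasure} channel if it has positive mass on
$\mathbb R\setminus\{0\}$.

Write $\ca\preceq\cb$ if $\cb$ is degraded with respect to $\ca$. Let
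$\circledast$ and $\boxplus$ be the variable and check convolutions,
$H$ the conditional entropy in bits, and $B$ the Bhattacharyya
parameter. Standard properties of these objects are taken from
\cite[Ch.~4]{mct}. The symmetric bilinear form
$\ip{\ca}{\cb}=H(\ca\circledast\cb)$ satisfies \cite{kumar}
\begin{equation}\label{eq:order}
\ip{\ca'-\ca}{\cb'-\cb}\ge0\quad\text{if }
\ca\preceq\ca',\ \cb\preceq\cb'.
\end{equation}

The measure $e^{-l/2}\ca({\rm d}l)$ is even and has mass $B(\ca)$. Its
Fourier transform $\hat\ca(\omega)$ is real, and is multiplicative
under $\circledast$. For $0<\operatorname{Re}z<1$,
\[
\int_{\mathbb R}e^{zl}\ln(1+e^{-l})\,{\rm d}l=\frac{\pi}{z\sin\pi z}.
\]
Fourier inversion on $\operatorname{Re}z=1/2$ then gives
\begin{equation}\label{eq:fourier}
H(\ca)=\int_{\mathbb R}w\,\hat\ca,\quad
w(\omega)=\frac{1/\ln2}{(1+4\omega^2)\cosh\pi\omega}.
\end{equation}
Taking $\ca=\ce$ shows that $\int w=1$. In particular $H\le B$.

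Let $F(\cy)$ and $G(\cx)$ be the extrinsic channels of the variable
and check nodes, averaged over the edges, when the incoming messages
have laws $\cy$ and $\cx$. Both maps preserve $\preceq$. Density
evolution is $\cx_0=\ce$, $\cy_t=G(\cx_t)$, $\cx_{t+1}=F(\cy_t)$, and
success means $B(\cx_t)\to0$. In the next three lemmas the ensemble is
successful and has order $n$.

\begin{lemma}\label{lem:scale}
For every channel $\ca$ and every $j\ge1$,
$\ca^{\boxplus j}/j\preceq\ca$. Moreover, $F(\ca)/n\preceq\ca$ and
$G(\ca)/n\preceq\ca$.
\end{lemma}
\begin{proof}
Let $D=|\tanh(l/2)|$. A channel is degraded with respect to another if
and only if $\E\gamma(1-D)$ is at least as large for it, for every
concave nondecreasing $\gamma$ with $\gamma(0)=0$ \cite[Ch.~4]{mct}.
Such a $\gamma$ is subadditive, $\boxplus$ multiplies the values of
$D$, and $1-\prod D_i\le\sum(1-D_i)$. This proves the first claim. In
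a code without words of weight one, every position takes part in a
parity check. Hence $F(\ca)\preceq\ca^{\boxplus n}$ and
$G(\ca)\preceq\ca^{\boxplus n}$.
\end{proof}

\begin{lemma}\label{lem:spectral}
If $\cc$ is a non-erasure channel, there is $\kappa>0$, depending only
on $\cc$, such that for every channel $\ca\ne0$
\[
\int w\,[1-CP(\hat\cc)]\,\hat\ca^2\ \ge\
\frac{\kappa\,B(\ca)^2}{\ln^3(8/B(\ca))}.
\]
The same lower bound holds for $\ip{\ca}{\ca}$.
\end{lemma}
\begin{proof}
First, $CP(B(\cc))\le1$, by the argument used for LDPC codes in
\cite{rsu}. If only one incoming message is imperfect, an outgoing
message is perfect unless the two edges support a weight-2 codeword.
So $t$ iterations started from $\epsilon\,\ce$ produce
$\epsilon\,(CP(\cc))^{\circledast t}+O(\epsilon^2)$ in total
variation, where the powers in $P(\cc)$ are convolutions. For
$\theta<B(\cc)$, the error probability of $\cc^{\circledast u}$ is
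$\Omega(\theta^u)$, by Chernoff's theorem. If $CP(\theta)>1$, then for
some $t$ and small $\epsilon$ the resulting error probability exceeds
$\epsilon/2$. Such a channel is degraded with respect to
$\epsilon\,\ce$. Then $\cx_{jt}\succeq\epsilon\,\ce$ for all $j$,
which contradicts success.

Since $P$ has nonnegative coefficients and $P(0)=0$, it follows that
\[
1-CP(\hat\cc(\omega))\ge1-|\hat\cc(\omega)|/B(\cc)\ge0 .
\]
The function $\hat\cc/B(\cc)$ is the characteristic function of a
symmetric law that is not concentrated at zero. So the middle term is
$\Omega(\omega^2)$ near $\omega=0$.

Let $l_0=2\ln(8/B(\ca))$. The even measure $e^{-l/2}\ca({\rm d}l)$ has
mass at most $2e^{-l_0/2}=B(\ca)/4$ outside $[-l_0,l_0]$. As
$\cos1>1/2$, this gives $\hat\ca(\omega)\ge B(\ca)/8$ for
$|\omega|\le1/l_0$. Therefore
\[
\int w\,\big[1-|\hat\cc|/B(\cc)\big]\,\hat\ca^2
=\Omega\big(B(\ca)^2/l_0^3\big).
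\]
Both claims follow, since $\ip{\ca}{\ca}=\int w\,\hat\ca^2$.
\end{proof}

Let $U(\cx)$ be the conditional entropy of a check node codeword
observed through $\cx$, divided by its length and averaged with the
weights $\rho_j$. Define $V(\cy)$ in the same way for the variable
nodes, whose information bits are also observed through $\cc$. Put
\[
\Phi(\cx,\cy)=\ip{\cx}{\cy}-U(\cx)-V(\cy),
\]
so that $\Phi(\ce,\ce)=r_V\Delta$. The next lemma is a form of the
matching condition of \cite{mmu}.

\begin{lemma}\label{lem:potential}
Let $0<\beta\le B(\cc)$.
\begin{itemize}
\item[a)] There is $\cx$ with $B(\cx)=\beta$ such that
$\Phi(\cx',G(\cx))\le r_V\Delta$ for all $\cx'\preceq\cx$.
\item[b)] There is $\cy$ with $B(F(\cy))=\beta$ such that
$\Phi(F(\cy),\cy')\le r_V\Delta$ for all $\cy'\preceq\cy$.
\end{itemize}
\end{lemma}
\begin{proof}
By the chain rule, the entropy of a codeword depends on the channel at
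one edge only through the conditional entropy of the bit on that edge.
Hence, along $\cx^\theta=\cx'+\theta(\cx-\cx')$,
\[
\frac{\rm d}{{\rm d}\theta}\Phi(\cx^\theta,\cy)
=\ip{\cx-\cx'}{\cy-G(\cx^\theta)}.
\]
By \eqref{eq:order}, if $G(\cx)\preceq\cy$, then replacing $\cx$ by
any $\cx'\preceq\cx$ does not increase $\Phi$. Likewise, if
$F(\cy)\preceq\cx$, then improving $\cy$ does not increase $\Phi$.

Alternating these two moves from $(\ce,\ce)$ gives
$\Phi(\cx_t,\cy_t)\le r_V\Delta$ for all $t$. For $\cx$ on the segment
from $\cx_t$ to $\cx_{t+1}$, the moves
\[
(\cx_t,\cy_t)\to(\cx,\cy_t)\to(\cx,G(\cx))\to(\cx',G(\cx))
\]
are also of these two kinds. On the union of the segments $B(\cx)$
takes every value in $(0,1]$. This proves a).

For b), exchange the two sides and start from $\cy=\ce$. On the
corresponding segments $B(F(\cy))$ is continuous and tends to zero. It
starts at $B(F(\ce))\ge B(\cc)$, because each edge bit is a nonempty
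sum of information bits.
\end{proof}

\begin{theorem}\label{th:bms}
For every non-erasure BMS channel there is $n_0$ such that
$\Delta_n^{\rm D}\ge n^{-20}$ for all $n\ge n_0$.
\end{theorem}
\begin{proof}
The conditional entropy of a linear code is
$\E\log_2(1+\sum_{v\ne0}e^{-l_v})$, where $l_v$ is the sum of the
log-likelihood ratios on the support of the codeword $v$. This is at
most $\sum_{v\ne0}\E\log_2(1+e^{-l_v})$. Each term is the entropy of a
convolution, and is at most the product of the Bhattacharyya
parameters on the support. Keep the words of weight 2 on the edges and
bound the others in this way. For $B(\ca)\le1/n$ this gives
\begin{align}
U(\ca)&\le\tfrac12C\ip{\ca}{\ca}+n^2B(\ca)^3,\label{eq:U}\\
V(\ca)&\le\tfrac12\int w\,P(\hat\cc)\,\hat\ca^2+n^2B(\ca)^3.
\label{eq:V}
\end{align}
Let $\beta=n^{-8}$. Two cases are distinguished.

[$C<1/(2n)$] Take $\cy$ from Lemma~\ref{lem:potential}~b), and put
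$\cx=F(\cy)$. By Lemma~\ref{lem:scale}, $\cx/n\preceq\cy$. Since
$|P(\hat\cc)|\le n$, \eqref{eq:U} and \eqref{eq:V} give
\[
r_V\Delta\ge\Phi(\cx,\cx/n)\ge\frac{\ip{\cx}{\cx}}{4n}-2n^2\beta^3 .
\]
By Lemma~\ref{lem:spectral}, this is $\Omega(n^{-17}/\ln^3n)$.

[$C\ge1/(2n)$] Take $\cx$ from Lemma~\ref{lem:potential}~a), and put
$\cy=G(\cx)$ and $Y=B(\cy)$. In each check code, the words of weight 2
span a direct sum of SPC codes. Suppose that the coset of this subcode
is revealed. An edge lying in $j\ge1$ words of weight 2 then has
extrinsic channel $\cx^{\boxplus j}$, and an edge lying in none is
known. If $r_j$ is the fraction of edges lying in $j$ such words, then
\[
\cz=\sum_{j\ge1}r_j\,\cx^{\boxplus j}\preceq\cy,\qquad
C=\sum_{j\ge1}j\,r_j .
\]
Lemma~\ref{lem:scale} shows that $\cz/C$ is a channel with
$\cz/C\preceq\cx$, and that $Y\le n\beta$. Also,
\begin{equation}\label{eq:Y}
Y\ge B(\cz)\ge C\beta/n\ge\beta/(2n^2).
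\end{equation}

Let one edge of a check node be observed through $\cy$ and the others
through $\cx$. Then $\ip{\cy-\cz}{\cy}$ is the average conditional
mutual information between the bit on that edge and the coset. It is
at most the average conditional entropy of the coset. That entropy is
at most $\E\log_2(1+\sum e^{-l_v})$, where the sum runs over the words
outside the subcode. All of these have weight at least 3. With
\eqref{eq:order}, this yields
\begin{align*}
\ip{\cy-\cz}{\cy-\cz}&\le\ip{\cy-\cz}{\cy}\\
&\le Y(n\beta)^2+(n\beta)^3\le2n^3\beta^3 .
\end{align*}
Now apply \eqref{eq:U} and \eqref{eq:V} to $\Phi(\cz/C,\cy)$ and
complete the square:
\begin{align*}
2C\,r_V\Delta\ \ge{}&\int w\,[1-CP(\hat\cc)]\,\hat\cy^2\\
&-\ip{\cy-\cz}{\cy-\cz}-2Cn^2(\beta^3+Y^3).
\end{align*}
By \eqref{eq:Y}, $Y\le n\beta$ and $C\le n$, the subtracted terms are
$O(Y^2/n)$. By Lemma~\ref{lem:spectral}, the integral is
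$\Omega(Y^2/\ln^3n)$. Since $Y^2/C\ge C\beta^2/n^2\ge n^{-19}/2$, it
follows that $r_V\Delta=\Omega(n^{-19}/\ln^3n)$.

In both cases the constants depend only on $\cc$, and $r_V\le1$.
\end{proof}

By \cite[Theorem~3]{ku}, on each fixed BMS channel LDPC ensembles
attain a gap $\Delta$ with all degrees bounded by a power of
$1/\Delta$. Together with Theorem~\ref{th:bms}, this gives
$\Delta_n^{\rm D}=n^{-\Theta(1)}$ on every non-erasure channel.

\section{Conclusion}\label{sec:conclusion}
In this paper, the benefit of generalized nodes has been quantified
for unpunctured ensembles with one edge type. On the BEC, components
of length at most $n$ allow a gap of order $1/n$ for LDPC codes,
$n^{-2+o(1)}$ for GLDPC codes, and $e^{-\Theta(n)}$ for D-GLDPC codes.
The exponential law requires non-systematic variable nodes,
generalized variable nodes of minimum distance 2, and almost exact
derivative matching. On every other BMS channel the optimum gap decays
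only polynomially.

The constant in the exponent on the BEC has not been determined. By
\eqref{eq:explower}, it is at most $-2\ln(1-q)$. The optimum power of
$n$ on non-erasure channels also remains open, and no attempt has been
made to optimize the value $20$.

\end{document}
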